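# Weak and strong convergence for the split general system of generalized equilibrium problems with arbitrary parameters in the second system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jolaoso, Nandal and Chugh approximated a solution of a split pair of systems of generalized equilibrium problems that is also a fixed point of a demicontractive mapping. They require the mappings $f_i$ of the first system and $h_i$ of the second to be $\beta_i$- and $\rho_i$-inverse strongly monotone, with parameters $r_i<2\beta_i$ and $s_i<2\rho_i$. We show that, for consistent problems, $s_1,s_2>0$ may be arbitrary and $h_1,h_2$ need only be monotone and uniformly continuous on bounded sets. For the first system it suffices that $r_1/\beta_1+r_2/\beta_2\le4$ and that the two quotients are not both $2$. Under standard conditions on the inertia, we obtain weak and strong convergence without using the norm of the linking operator. For inverse strongly monotone $h_i$ in $\ell^2$, we also determine exactly the parameters for which some deterministic method solves every consistent problem.

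*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C33.

*Keywords.* Split equilibrium problem, system of variational inequalities, demicontractive mapping, monotone mapping, inertial algorithm.

## 1. Introduction

Equilibrium problems, in the form studied by Blum and Oettli [1], contain variational inequalities and convex minimization. Ceng, Wang and Yao [2] considered two variational inequalities coupled through their unknowns, and Ceng and Yao [3] extended this system to bifunctions. A split version of the system in [2] was studied by Siriyan and Kangtunyakarn [4]. Gupta, Jolaoso, Nandal and Chugh [5] then introduced the following problem.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $B:H_1\to H_2$ be bounded and linear. For $i=1,2$, let $F_i:C\times C\to\mathbb R$, $G_i:Q\times Q\to\mathbb R$, $f_i:H_1\to H_1$, $h_i:H_2\to H_2$ and $r_i,s_i>0$. Find $(p,q)\in C\times C$ such that

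$$\begin{cases}F_1(p,x)+\langle f_1q+\frac1{r_1}(p-q),\,x-p\rangle\ge0&\text{for all }x\in C,\\ F_2(q,y)+\langle f_2p+\frac1{r_2}(q-p),\,y-q\rangle\ge0&\text{for all }y\in C,\end{cases}\tag{1}$$

and such that $(u^*,v^*)=(Bp,Bq)\in Q\times Q$ satisfies

$$\begin{cases}G_1(u^*,u)+\langle h_1v^*+\frac1{s_1}(u^*-v^*),\,u-u^*\rangle\ge0&\text{for all }u\in Q,\\ G_2(v^*,v)+\langle h_2u^*+\frac1{s_2}(v^*-u^*),\,v-v^*\rangle\ge0&\text{for all }v\in Q.\end{cases}\tag{2}$$

Let $\Psi$ be the set of such pairs. Given a demicontractive mapping $T:H_1\to H_1$, we seek a point of

$$\Omega=\{(p,q)\in\Psi:\ Tp=p\}.\tag{3}$$

The numbers $r_i,s_i$ belong to the problem, since changing them changes $\Omega$ in general. They cannot be reduced like step sizes.

When $f_i$ is $\beta_i$-inverse strongly monotone and $h_i$ is $\rho_i$-inverse strongly monotone, put

$$t_i=r_i/\beta_i,\qquad t_i'=s_i/\rho_i .$$

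Theorems 3.2 and 3.3 of [5] give weak and strong convergence of inertial algorithms when all four quotients are below $2$. Each system is then a fixed point problem for a composition of two averaged mappings.

The widest extension of that approach known to us comes from the composition rule for conically averaged mappings of Bartz, Dao and Phan [6] and of Giselsson and Moursi [7]. It handles (1) when $t_1,t_2<4$ and $(4-t_1)(4-t_2)>4$, or when $t_1=t_2=2$. It imposes the same restriction on $t_1',t_2'$. The summability condition on the inertia in [5] can be relaxed by known arguments [8, 9], which do not affect these restrictions.

We prove weak and strong convergence to a point of $\Omega\neq\emptyset$ under either of the following conditions. In both, $f_i$ is $\beta_i$-inverse strongly monotone.

**(A)** $t_1+t_2\le4$ and $(t_1,t_2)\ne(2,2)$. The mappings $h_1,h_2$ are monotone and uniformly continuous on bounded sets, and $s_1,s_2>0$ are arbitrary.

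**(B)** $t_1+t_2\le4$. Each $h_i$ is $\rho_i$-inverse strongly monotone, and $t_1'+t_2'\le4$.

Condition (A) is the main improvement. It contains the hypotheses of [5], and in finite dimensions it admits all continuous monotone $h_i$. Condition (B) is needed only at the point $t_1=t_2=2$. For all remaining values of $(t_1,t_2,t_1',t_2')$, we show that no deterministic method converges weakly on every consistent problem in $\ell^2$.

The idea behind (A) is that the first system determines the gap $p-q$, and hence $u^*-v^*$. Once that gap is frozen, (2) becomes a monotone problem. Uniqueness of the gap is classical for two resolvents [10]. We prove a quantitative version in the range (A), and use it to control the error caused by freezing the current gap instead of the unknown one. The algorithm also uses Tseng's line search [11], a norm-free step in the manner of [12], and Halpern's anchoring [13].

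## 2. Preliminaries

A mapping $f$ on a real Hilbert space $H$ is *monotone* if $\langle fx-fy,x-y\rangle\ge0$ for all $x,y$. It is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle fx-fy,x-y\rangle\ge\beta\|fx-fy\|^2$, and *firmly nonexpansive* if it is $1$-ism. If $N$ is nonexpansive, then $(I-N)/(2\beta)$ is $\beta$-ism. A mapping that is uniformly continuous on bounded sets is bounded on bounded sets.

A mapping $T$ with a fixed point is *$\eta$-demicontractive*, where $\eta\in[0,1)$, if $\|Tx-p\|^2\le\|x-p\|^2+\eta\|x-Tx\|^2$ for all $x\in H$ and $p\in \operatorname{Fix}T$. Equivalently,

$$2\langle x-Tx,x-p\rangle\ge(1-\eta)\|x-Tx\|^2.\tag{4}$$

The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

As in [5], every bifunction $F:C\times C\to\mathbb R$ is assumed to satisfy:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
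4. $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([14]). *For $r>0$ and $x\in H$, there is exactly one point $w=T_r^Fx\in C$ with $F(w,y)+\frac1r\langle y-w,w-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive.*

For $w\in C$, put $A_Fw=\{a: F(w,y)\ge\langle a,y-w\rangle\text{ for all }y\in C\}$, and put $A_Fw=\emptyset$ for $w\notin C$. Then $A_F$ is monotone and $T_r^F=(I+rA_F)^{-1}$. By Minty's theorem, $A_F$ is maximal monotone.

**Lemma 2.2** ([15]). *Let $A$ be maximal monotone and let $M:H\to H$ be continuous and monotone. Then $A+M$ is maximal monotone. In particular, $x_n\rightharpoonup x$, $a_n\in(A+M)x_n$ and $a_n\to0$ imply $0\in(A+M)x$.*

**Lemma 2.3** (Opial; see [15]). *Let $\Omega\ne\emptyset$. If $\lim\|z_n-z\|$ exists for every $z\in\Omega$ and all weak cluster points of $\{z_n\}$ lie in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

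**Lemma 2.4** ([16]). *Suppose $0\le a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n+\iota_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$, $\limsup b_n\le0$, $\iota_n\ge0$ and $\sum\iota_n<\infty$. Then $a_n\to0$.*

We also use the discrete Gronwall lemma: if $\mu_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and $\mu_{n+1}\le K+\sum_{k\le n}\varepsilon_k\mu_k$, then $\{\mu_n\}$ is bounded.

Throughout, $K$ denotes a positive constant that may change from line to line. It may depend on the data, the starting points and a chosen solution, but not on the variable point, the weight $\omega$ or the index $n$.

The first assertion of the next lemma is the known conical averagedness of a forward-backward mapping [6]. The second will control the gap.

**Lemma 2.5.** *Let $J$ be firmly nonexpansive and let $f$ be $\beta$-ism. Let $r>0$, $t=r/\beta$ and $S=J(I-rf)$. For $x,x'\in H$, put $a=x-x'$, $b=Sx-Sx'$, $d=a-b$ and*

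$$N=\tfrac12\big(\|a\|^2-\|b\|^2-(1-\tfrac t2)\|d\|^2\big).$$

*Then $N\ge0$. If $t\ne2$, then $\|d\|^4\le K\|a\|^2N$, with $K$ depending only on $t$.*

*Proof.* Note that $N=\langle d,b\rangle+\frac t4\|d\|^2$. Put $k=r(fx-fx')$ and $m=k-\frac t2d$. The hypotheses on $J$ and $f$ give

$$\phi_1:=\langle d-k,b\rangle\ge0,\qquad \phi_2:=\langle k,a\rangle-\|k\|^2/t\ge0 .$$

Expansion shows that $N=\phi_1+\phi_2+\|m\|^2/t$. Hence $0\le\phi_1\le N$ and $\|m\|^2\le tN$.

With $c_0=1-t/2$ we have $d-k=c_0d-m$, so

$$\phi_1=c_0\big(N-\tfrac t4\|d\|^2\big)-\langle m,b\rangle .$$

It follows that

$$\tfrac{|c_0|t}4\|d\|^2\le(1+|c_0|)N+\sqrt{tN}\,\|b\|.$$

Since $\|b\|\le(1+t)\|a\|$, we have $N\le K\|a\|^2$. The right side is therefore at most $K\|a\|\sqrt N$. $\square$

## 3. Main Results

In this section we assume that $f_i$ is $\beta_i$-ism, $T$ is $\eta$-demicontractive, $I-T$ is demiclosed at zero, $\Omega\ne\emptyset$, and **(A) or (B) holds**. If both hold, either construction below may be used.

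We work in $H_1\times H_1$. For $z=(x,y)$, write $\mathbf Bz=(Bx,By)$ and $\mathbf Tz=(Tx,y)$.

Fix $c\in(-1,1)$ with $t_1\le2-2c$ and $t_2\le2+2c$. The value $c=(t_2-t_1)/4$ always works, and $c=0$ works when $t_1,t_2\le2$. Put $S_i=T^{F_i}_{r_i}(I-r_if_i)$ and

$$e(z)=(e_1,e_2)=(x-S_1y,\ y-S_2x).$$

By Lemma 2.1, $z$ solves (1) if and only if $e(z)=0$. Define

$$V_1(z)=\big(e_1+c(e_1+e_2),\ e_2-c(e_1+e_2)\big),\qquad E_1(z)=\tfrac{1+c}2\|e_1\|^2+\tfrac{1-c}2\|e_2\|^2.$$

Clearly $\|V_1(z)\|^2\le KE_1(z)$.

**Lemma 3.1.** *For $z=(x,y)$ and $z'=(x',y')$, put*

$$X=\langle V_1(z)-V_1(z'),z-z'\rangle,\qquad \hat e=e(z)-e(z'),\qquad \gamma=(x-y)-(x'-y').$$

*Then*

$$X\ge\tfrac{1+c}2\|\hat e_1\|^2+\tfrac{1-c}2\|\hat e_2\|^2.\tag{5}$$

*If $(t_1,t_2)\ne(2,2)$, then also*

$$\|\gamma\|^4\le K\|z-z'\|^2X.\tag{6}$$

*Proof.* Let $a=x-x'$ and $b=y-y'$, so that $\gamma=a-b$. Apply Lemma 2.5 to $S_1$ at $y,y'$ and to $S_2$ at $x,x'$. The corresponding vectors $d$ are $d_1=\hat e_1-\gamma$ and $d_2=\hat e_2+\gamma$. Since $1-t_1/2\ge c$ and $1-t_2/2\ge-c$,

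$$\begin{aligned}0\le2N_1&\le\|b\|^2-\|a-\hat e_1\|^2-c\|\hat e_1-\gamma\|^2,\\ 0\le2N_2&\le\|a\|^2-\|b-\hat e_2\|^2+c\|\hat e_2+\gamma\|^2.\end{aligned}$$

The terms $\|a\|^2$, $\|b\|^2$ and $c\|\gamma\|^2$ cancel on addition. Since $X=\langle\hat e_1,a\rangle+\langle\hat e_2,b\rangle+c\langle\hat e_1+\hat e_2,\gamma\rangle$, we obtain

$$X\ge N_1+N_2+\tfrac{1+c}2\|\hat e_1\|^2+\tfrac{1-c}2\|\hat e_2\|^2 .$$

This proves (5). If $t_i\ne2$, then Lemma 2.5 and the Lipschitz continuity of $e$ give

$$\|\gamma\|^4\le8\|d_i\|^4+8\|\hat e_i\|^4\le K\|z-z'\|^2(N_i+\|\hat e_i\|^2)\le K\|z-z'\|^2X.\qquad\square$$

We next define a direction $V_2$ and a residual $E_2$ for the second system.

*Under (B).* Apply the preceding construction to the data of (2). This gives $V'$ and $E'$ on $H_2\times H_2$. Set $V_2(z)=\mathbf B^*V'(\mathbf Bz)$ and $E_2(z)=E'(\mathbf Bz)$.

*Under (A).* Let $A=A_{G_1}\times A_{G_2}$ and $J_\ell=(I+\ell A)^{-1}=T^{G_1}_\ell\times T^{G_2}_\ell$. For $g\in H_2$, define the monotone mapping

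$$M_g(u,v)=\big(h_1(u-g)+g/s_1,\ \ h_2(v+g)-g/s_2\big).$$

Given $z=(x,y)$, put $\zeta=\mathbf Bz$ and $g=Bx-By$. Then

$$\zeta\text{ solves (2)}\iff0\in A\zeta+M_g\zeta.\tag{7}$$

Put $\zeta_\ell=J_\ell(\zeta-\ell M_g\zeta)$ and $\ell_0=1/(1+\|M_g\zeta\|)$. Let $\ell$ be the first of $\ell_0,\ell_0/2,\ell_0/4,\dots$ for which

$$\ell\|M_g\zeta-M_g\zeta_\ell\|\le\tfrac12\|\zeta-\zeta_\ell\|.\tag{8}$$

With this $\ell$, set

$$\xi=\zeta-\zeta_\ell-\ell(M_g\zeta-M_g\zeta_\ell),\qquad V_2(z)=\mathbf B^*\xi,\qquad E_2(z)=\tfrac12\|\zeta-\zeta_\ell\|^2 .$$

**Lemma 3.2.** *The search (8) is finite, and $\|V_2(z)\|^2\le KE_2(z)$. For each $z^*\in\Psi$, all $z$ and all $\omega\in(0,1]$,*

$$\langle V_1(z)+\omega V_2(z),z-z^*\rangle\ge\tfrac34\big(E_1(z)+\omega E_2(z)\big)-K\omega^{4/3}\big(1+\|z-z^*\|^2\big).\tag{9}$$

*Proof.* Under (B), no search is needed, and (9) follows from (5) applied to both systems. Assume (A).

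Put $\pi(\ell)=\|\zeta-\zeta_\ell\|$. We have $(\zeta-\zeta_\ell)/\ell-M_g\zeta\in A\zeta_\ell$. Monotonicity of $A$ and the Cauchy–Schwarz inequality give

$$\big(\pi(\ell)-\pi(\ell')\big)\big(\pi(\ell)/\ell-\pi(\ell')/\ell'\big)\le0 .$$

Consequently,

$$\pi(\ell)\text{ is nondecreasing and }\pi(\ell)/\ell\text{ is nonincreasing in }\ell.\tag{10}$$

Suppose all trials fail, so that $\pi(\ell)<2\ell\|M_g\zeta-M_g\zeta_\ell\|$ along them. The points $\zeta_\ell$ are bounded by (10), so $\pi(\ell)\to0$. Continuity of $M_g$ then gives $\pi(\ell)/\ell\to0$. By (10), $\pi(\ell_0)=0$, so the first trial succeeds. This contradiction shows that the search is finite.

For the accepted $\ell$, (8) gives

$$\|\xi\|\le\tfrac32\pi(\ell),\qquad\langle\xi,\zeta-\zeta_\ell\rangle\ge E_2(z).\tag{11}$$

The bound on $V_2$ follows.

Let $z^*=(p,q)$, and put

$$\zeta^*=\mathbf Bz^*,\quad g^*=Bp-Bq,\quad R=\|z-z^*\|,\quad\gamma=(x-y)-(p-q).$$

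Then $g-g^*=B\gamma$. By (7), $\zeta^*=J_\ell(\zeta^*-\ell M_{g^*}\zeta^*)$. Since $\ell\le1$ and $\ell\|M_g\zeta\|\le1$, nonexpansiveness of $J_\ell$ and (8) give

$$\|\zeta_\ell-\zeta^*\|\le K(1+R),\qquad\ell\|M_g\zeta_\ell\|\le1+\tfrac12\pi(\ell)\le K(1+R).\tag{12}$$

Write

$$M_g\zeta_\ell-M_{g^*}\zeta^*=k+(B\gamma/s_1,-B\gamma/s_2).$$

Thus $k$ is the difference of the values of $h_1\times h_2$ at $\zeta_\ell-(g,-g)$ and at $\zeta^*-(g^*,-g^*)$. Monotonicity of $h_1\times h_2$ yields

$$\langle k,\zeta_\ell-\zeta^*\rangle\ge\langle k,(B\gamma,-B\gamma)\rangle,$$

and (12) yields $\ell\|k\|\le K(1+R)$. Now $\xi/\ell\in(A+M_g)\zeta_\ell$ and $0\in(A+M_{g^*})\zeta^*$. By monotonicity of $A$,

$$\langle\xi,\zeta_\ell-\zeta^*\rangle\ge\ell\langle M_g\zeta_\ell-M_{g^*}\zeta^*,\zeta_\ell-\zeta^*\rangle\ge-K(1+R)\|\gamma\|.$$

Together with (11), this gives

$$\langle V_2(z),z-z^*\rangle\ge E_2(z)-K(1+R)\|\gamma\| .$$

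Let $X=\langle V_1(z),z-z^*\rangle$. By Lemma 3.1, $X\ge E_1(z)$ and $\|\gamma\|\le KR^{1/2}X^{1/4}$. Young's inequality with exponents $4$ and $4/3$ gives

$$\omega K(1+R)\|\gamma\|\le\tfrac14X+K\omega^{4/3}(1+R^2).$$

This proves (9). $\square$

**Lemma 3.3.** *If $z_n\rightharpoonup z$, $E_1(z_n)\to0$ and $E_2(z_n)\to0$, then $z\in\Psi$. Moreover, $\Omega$ is closed and convex.*

*Proof.* Since $V_1(z_n)\to0$, we have $\langle V_1(z_n)-V_1(z),z_n-z\rangle\to0$. By (5), $e(z_n)\to e(z)$. Hence $e(z)=0$ and $z$ solves (1). Under (B), the same argument shows that $\mathbf Bz$ solves (2).

Assume (A), and let $\zeta_n,g_n$ and $\zeta,g$ correspond to $z_n$ and $z$. Then $\zeta_n\rightharpoonup\zeta$, and (6) shows that $g_n\to g$ *in norm*.

Let $\ell_n$ be the accepted step at $z_n$. Put $\ell_n'=\ell_n$ if the first trial was accepted, and $\ell_n'=2\ell_n$ otherwise. Let $\zeta_n'$ be the trial point for $\ell_n'$. By (10) and $E_2(z_n)\to0$, we have $\zeta_n-\zeta_n'\to0$.

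We claim that $(\zeta_n-\zeta_n')/\ell_n'\to0$. Along the indices where the first trial was accepted, $\ell_n'$ is bounded away from zero. Along the others, (8) fails at $\ell_n'$, so

$$\|\zeta_n-\zeta_n'\|/\ell_n'<2\|M_{g_n}\zeta_n-M_{g_n}\zeta_n'\|\to0$$

by uniform continuity on bounded sets. The claim follows.

Finally,

$$(\zeta_n-\zeta_n')/\ell_n'-M_{g_n}\zeta_n+M_g\zeta_n'\in(A+M_g)\zeta_n'.$$

The left side tends to zero, again by uniform continuity. Lemma 2.2 and (7) give $z\in\Psi$.

Both residuals vanish on $\Psi$, so $\Psi$ is closed. Let $z$ be a convex combination of two points of $\Psi$. The same combination of the two inequalities (9) gives $E_1(z)+\omega E_2(z)\le K\omega^{4/3}$ for every $\omega\in(0,1]$. Thus $E_1(z)=E_2(z)=0$, and $z\in\Psi$.

The set $\operatorname{Fix}T$ is closed by demiclosedness, and convex by the same averaging argument applied to (4). $\square$

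We can now state the algorithm. Choose $z_0,z_1\in H_1\times H_1$, $\delta>0$ and $\theta\in[0,1)$. Let $\alpha_n\in[\delta,1-\eta-\delta]$, $\theta_n\in[0,\theta]$ and $\tau_n\in[0,1]$. For $n\ge1$, set

$$\begin{cases}w_n=z_n+\theta_n(z_n-z_{n-1}),\\ D_n=V_1(w_n)+\omega_nV_2(w_n),\\ u_n=w_n-\lambda_nD_n,\\ v_n=(1-\alpha_n)u_n+\alpha_n\mathbf Tu_n,\\ z_{n+1}=\tau_nz_0+(1-\tau_n)v_n.\end{cases}\tag{13}$$

The weight and the step are

$$\omega_n=\max\left\{n^{-4/5},\ \frac{E_2(w_n)^3}{1+\sum_{k=1}^nE_2(w_k)^4}\right\},\qquad\lambda_n=\min\left\{1,\frac{\Sigma_n}{\|D_n\|^2}\right\},$$

where $\Sigma_n=E_1(w_n)+\omega_nE_2(w_n)$, and $\lambda_n=1$ if $D_n=0$. The accumulated denominator in $\omega_n$ is a normalization of the kind used in AdaGrad [17].

Put $\kappa=\delta/(1-\eta+\delta)$ and

$$\Delta_n=\tfrac12\lambda_n\Sigma_n+\alpha_n(1-\eta-\alpha_n)\|u_n-\mathbf Tu_n\|^2 .$$

**Lemma 3.4.** *Let $z^*\in\Omega$ and $\varphi(z)=1+\|z-z^*\|^2$. There is a summable sequence $\varepsilon_n\ge0$ such that*

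$$\varphi(v_n)\le(1+\varepsilon_n)\varphi(w_n)-\Delta_n,\qquad\Delta_n\ge\kappa\|v_n-w_n\|^2.\tag{14}$$

*Moreover,*

$$E_1(w_n)+\omega_nE_2(w_n)+\|u_n-w_n\|^2+\|u_n-\mathbf Tu_n\|^2\le K\Delta_n.\tag{15}$$

*If $\sum\Delta_n<\infty$, then $E_2(w_n)\to0$.*

*Proof.* Put $a_n=E_2(w_n)^4$ and $\sigma_n=a_1+\dots+a_n$. We have $\omega_n\le1$, and

$$\sum\omega_n^{4/3}\le\sum n^{-16/15}+\sum\frac{a_n}{(1+\sigma_n)^{4/3}}\le\sum n^{-16/15}+\int_0^\infty\frac{ds}{(1+s)^{4/3}}<\infty .$$

Since $\|D_n\|^2\le K\Sigma_n$, the steps $\lambda_n$ are bounded away from zero. Also,

$$\|u_n-w_n\|^2=\lambda_n^2\|D_n\|^2\le\lambda_n\Sigma_n .$$

These facts and $\alpha_n(1-\eta-\alpha_n)\ge\delta^2$ prove (15).

Expanding $\varphi(u_n)$ and using (9), we get

$$\varphi(u_n)\le(1+K\omega_n^{4/3})\varphi(w_n)-\tfrac32\lambda_n\Sigma_n+\lambda_n\Sigma_n .$$

By (4),

$$\varphi(v_n)\le\varphi(u_n)-\alpha_n(1-\eta-\alpha_n)\|u_n-\mathbf Tu_n\|^2 .$$

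This gives the first part of (14), with $\varepsilon_n=K\omega_n^{4/3}$.

The quantity $\|u_n-w_n\|^2$ is at most twice the first term of $\Delta_n$. The quantity $\|v_n-u_n\|^2$ is at most $(1-\eta-\delta)/\delta$ times the second term. By the Cauchy–Schwarz inequality,

$$\|v_n-w_n\|^2\le\Big(2+\frac{1-\eta-\delta}{\delta}\Big)\Delta_n=\frac{\Delta_n}{\kappa}.$$

Finally, if $\sum\Delta_n<\infty$, then (15) gives $\sum a_n/(1+\sigma_n)<\infty$. For $k>m$,

$$\sum_{n=m+1}^k\frac{a_n}{1+\sigma_n}\ge\frac{\sigma_k-\sigma_m}{1+\sigma_k}.$$

If $\sigma_k\to\infty$, every tail of the series would be at least $1$. Hence $\sum a_n<\infty$. $\square$

In the next two proofs we write $\varphi_n=\varphi(z_n)$, $\mu_n=\max_{0\le k\le n}\varphi_k$ and $d_n=\|z_n-z_{n-1}\|$.

**Theorem 3.5.** *Let $f_i$ be $\beta_i$-ism, and let $T$ be $\eta$-demicontractive with $I-T$ demiclosed at zero. Assume that $\Omega\ne\emptyset$ and that (A) or (B) holds. Let $\{z_n\}$ be generated by (13) with $\tau_n=0$. Suppose that either*

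*(a) $\sum\theta_n\|z_n-z_{n-1}\|^2<\infty$, or*

*(b) $\{\theta_n\}$ is nondecreasing and $\theta(1+\theta)<\kappa(1-\theta)^2$.*

*Then $\{z_n\}$ converges weakly to a point $(p,q)\in\Omega$.*

*Proof.* We treat the inertia as in [8, 9]. Fix $z^*\in\Omega$. We have

$$\varphi(w_n)=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)d_n^2,\qquad\varphi(w_n)\le9\mu_n .$$

Since $z_{n+1}=v_n$, (14) gives

$$\varphi_{n+1}-\varphi_n\le\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)d_n^2+9\varepsilon_n\mu_n-\Delta_n.\tag{16}$$

We first show that (b) implies (a). From $d_{n+1}\le\theta d_n+\|z_{n+1}-w_n\|$, convexity of the square and (14), we get

$$\Delta_n\ge\kappa(1-\theta)(d_{n+1}^2-\theta d_n^2).$$

Put

$$\Gamma_n=\varphi_n-\theta_n\varphi_{n-1}+\kappa(1-\theta)d_n^2,\qquad\chi=\kappa(1-\theta)^2-\theta(1+\theta)>0 .$$

By (16) and $\theta_{n+1}\ge\theta_n$, we have $\Gamma_{n+1}\le\Gamma_n-\chi d_n^2+9\varepsilon_n\mu_n$. Therefore

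$$\varphi_{n+1}+\chi\sum_{k\le n}d_k^2\le\theta\mu_n+\Gamma_1+9\sum_{k\le n}\varepsilon_k\mu_k .$$

It follows that $(1-\theta)\mu_{n+1}\le K+9\sum_{k\le n}\varepsilon_k\mu_k$. By Gronwall's lemma, $\{\mu_n\}$ is bounded. Hence $\sum d_n^2<\infty$, and (a) holds.

Now assume (a), and put $P_n=\max\{\varphi_n-\varphi_{n-1},0\}$. By (16),

$$P_{n+1}\le\theta P_n+2\theta_nd_n^2+9\varepsilon_n\mu_n .$$

Summation gives

$$\mu_{n+1}\le\varphi_0+\sum_{k\le n+1}P_k\le K+K\sum_{k\le n}\varepsilon_k\mu_k .$$

Thus $\{\mu_n\}$ is bounded and $\sum P_n<\infty$, so $\lim\varphi_n$ exists. Summing (16) now gives $\sum\Delta_n<\infty$.

By Lemma 3.4, the quantities $E_1(w_n)$, $E_2(w_n)$, $u_n-w_n$ and $u_n-\mathbf Tu_n$ all tend to zero. By (a), $w_n-z_n\to0$. Lemma 3.3 and the demiclosedness of $I-T$ show that every weak cluster point of $\{z_n\}$ lies in $\Omega$. Lemma 2.3 completes the proof. $\square$

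**Theorem 3.6.** *Let $f_i$ be $\beta_i$-ism, and let $T$ be $\eta$-demicontractive with $I-T$ demiclosed at zero. Assume that $\Omega\ne\emptyset$ and that (A) or (B) holds. Let $\{z_n\}$ be generated by (13) with $\tau_n=1/(n+1)$, and suppose that $\sum\theta_n\|z_n-z_{n-1}\|<\infty$. Then $\{z_n\}$ converges strongly to the metric projection $P_\Omega z_0$.*

*Proof.* The point $z^*=P_\Omega z_0$ exists by Lemma 3.3. The function $\sqrt\varphi$ is convex and $1$-Lipschitz, so (14) gives

$$\sqrt{\mu_{n+1}}\le(1+\varepsilon_n)\big(\sqrt{\mu_n}+\theta_nd_n\big).\tag{17}$$

Hence $\{z_n\}$, $\{w_n\}$ and $\{v_n\}$ are bounded. By (14) again,

$$\|v_n-z^*\|^2\le\|z_n-z^*\|^2-\Delta_n+\iota_n,$$

where $\iota_n=K(\varepsilon_n+\theta_nd_n)$ is summable. Since $1-\tau_n=n\tau_n$,

$$\begin{aligned}\|z_{n+1}-z^*\|^2&\le(1-\tau_n)\|v_n-z^*\|^2+2\tau_n\langle z_0-z^*,z_{n+1}-z^*\rangle\\&\le(1-\tau_n)\|z_n-z^*\|^2+\tau_nb_n+\iota_n,\end{aligned}$$

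where $b_n=2\langle z_0-z^*,z_{n+1}-z^*\rangle-n\Delta_n$.

Suppose that $b_n\ge b>0$ along a subsequence. Along it, $\Delta_n=O(1/n)$. By (15) and $\omega_n\ge n^{-4/5}$,

$$E_1(w_n)=O(1/n),\qquad E_2(w_n)=O(n^{-1/5}).$$

Along the same subsequence, $u_n-w_n$, $u_n-\mathbf Tu_n$ and $z_{n+1}-w_n$ tend to zero. Passing to a further subsequence, we may assume that $w_n\rightharpoonup z$. Lemma 3.3 and demiclosedness give $z\in\Omega$. Then

$$b\le2\langle z_0-z^*,z-z^*\rangle\le0,$$

a contradiction. Thus $\limsup b_n\le0$, and Lemma 2.4 gives $z_n\to z^*$. $\square$

**Remark 3.7.** The hypotheses of [5] on the mappings and parameters imply (A), with $c=0$. In that case (13) uses none of $\beta_i$, $\rho_i$ and $\|B\|$.

Inequality (17) also holds for $\tau_n=0$. Hence the condition $\sum\theta_n\|z_n-z_{n-1}\|<\infty$ of the type used in [5] implies (a). It can be enforced by taking $\theta_n\le\min\{\theta,1/(n^2d_n)\}$.

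The nonemptiness assumption in [5] is stated for the fixed points of an auxiliary mapping, and must be read as including $\Psi\ne\emptyset$. For example, take $H_1=H_2=\mathbb R$, $C=\{0\}$, $Q=\{1\}$, $B=T=I$, and all $F_i,G_i,f_i,h_i$ zero. The auxiliary mapping is then identically zero, but $\Psi$ is empty.

## 4. Examples and Counterexamples

The first example shows that the algorithm of [5] can diverge under (A).

**Example 4.1.** Let $H_1=H_2=C=Q=\mathbb R^2$, $B=T=I$, and $F_i=G_i=0$, $f_i=0$. Consider either of the following choices:

- $h_1=h_2=I$ and $s_1=s_2=3$;
- $h_1=-h_2$ is the rotation by $\pi/2$, and $s_1=s_2=s>0$.

In both cases (A) holds and $\Omega=\{(0,0)\}$. Also $(I-s_1h_1)(I-s_2h_2)=mI$, with $m=4$ in the first case and $m=1+s^2$ in the second. Algorithm (11) of [5], with step $\gamma$, becomes

$$x_{n+1}=\big(1+\gamma(m-1)\big)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

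From $x_0=x_1\ne0$, it diverges for every $\gamma>0$ and all $\theta_n\ge0$. Theorems 3.5 and 3.6 apply to both problems.

We now show that the restrictions remaining in (A) and (B) cannot be removed.

A *deterministic method* may know all the data except $f_i,h_i$, which it accesses by evaluation. At each step it evaluates one of these mappings at one point and outputs a point $z_n$. Both choices are made by arbitrary rules from the earlier answers. Algorithms with finitely many evaluations per iteration, including (13), fit this description by repeating outputs.

**Lemma 4.2.** *Let $r_i,\beta_i>0$ satisfy $t_1+t_2>4$, and let $H_1=\ell^2$. There is a bounded closed convex set $C$ with the following property. For every deterministic method, there are $\beta_i$-ism mappings $f_i$ such that (1), with $F_1=F_2=0$, has a solution, but the outputs do not converge weakly to a solution.*

*Proof.* **Step 1: encoding a scalar equation in (1).** Let $Y=\ell^2$, and identify $H_1$ with $Y\times Y\times\mathbb R$. Put $c_i=1-t_i/2$. Then $c_i<1$ and $c_1+c_2<0$. For small $\varepsilon\in(0,1)$, the positive numbers $k_i=1-c_i\varepsilon$ satisfy $k_1k_2>1$.

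Define $\nu$ by

$$c_1(1-\varepsilon)+(1-c_1)\nu=1/k_2 .$$

Then $\nu<1$, because $1/k_2<k_1$, and $\nu\to1$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\nu\in(0,1)$.

Choose $\vartheta$ with $\cos2\vartheta=1-\varepsilon$, and define isometries $I_\pm:Y\to Y\times Y$ by $I_\pm a=(a\cos\vartheta,\pm a\sin\vartheta)$. They satisfy $I_+^*I_-=I_-^*I_+=(1-\varepsilon)I$.

Let $D$ be the closed ball of radius $2$ about the origin in $Y$. The Kakutani-type mapping [18]

$$\Phi(b)=(2-\|b\|,b^1,b^2,\dots)$$

is $\sqrt2$-Lipschitz, sends $D$ into $D$, and has no fixed point. Fix $\varsigma\in(0,1/11]$ such that $\sigma:=k_2(1-c_1)(1-\nu)\varsigma\le1$. For any $2$-Lipschitz function $\psi:Y\to[0,1]$, the mapping

$$\phi(b)=\varsigma\,\psi(b)\big(\Phi(P_Db)-P_Db\big)$$

is nonexpansive and bounded by $4\varsigma$. Hence

$$N_1=I_+\big(\nu I+(1-\nu)\phi\big)I_-^*,\qquad N_2=I_-I_+^*$$

are nonexpansive on $Y\times Y$. For a constant $\Lambda$ chosen below, define $f_i$ on $(Y\times Y)\times\mathbb R$ by

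$$r_if_i(w,s)=\big(\tfrac{t_i}2(w-N_iw),\ (-1)^i\Lambda\big).$$

Each $f_i$ is $\beta_i$-ism. Let $C$ be the closed convex hull of

$$D_+=I_+(k_2^{-1}D)\times\{1\}\qquad\text{and}\qquad D_-=I_-(D)\times\{-1\}.$$

For $(w,s)\in C$, the point

$$j=(I-r_1f_1)(w,s)=\big(c_1w+(1-c_1)N_1w,\ s+\Lambda\big)$$

has first component bounded independently of $\psi$ and $\Lambda$. Put $\pi=P_{D_+}j$. Then $\langle j-\pi,j'-\pi\rangle\le0$ for $j'\in D_+$. For $j'\in D_-$, this inner product is at most $K-2(\Lambda-2)$. Thus $P_Cj=P_{D_+}j$ once $\Lambda$ is large. In the same way, $P_C(I-r_2f_2)=P_{D_-}(I-r_2f_2)$ on $C$. Fix such a $\Lambda$, independent of $\psi$.

Since $T_r^0=P_C$, the solutions of (1) are the pairs $x=(I_+a,1)$, $y=(I_-b,-1)$, with $a\in k_2^{-1}D$ and $b\in D$, that satisfy

$$k_2a=P_D\big(b+\sigma\psi(b)(\Phi b-b)\big),\qquad b=P_D(k_2a).$$

Both arguments of $P_D$ lie in $D$, and $\Phi b\ne b$. These equations therefore say exactly that

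$$b=k_2a,\qquad\psi(b)=0.\tag{18}$$

Only $f_1$ depends on $\psi$, and each value of $f_1$ is determined by one value of $\psi$.

**Step 2: choosing $\psi$ against the method.** We use a resisting oracle, in the sense of Nemirovsky and Yudin [19]. Let $\mathbf e$ be the first unit vector of $Y$. For $z=(x,y)$ with $y=(w,s)$, put $L(z)=\langle I_-^*w,\mathbf e\rangle$. This is a continuous linear functional, and it equals $\langle b,\mathbf e\rangle$ at the solution (18).

Answer the queries using the $2$-Lipschitz function

$$\psi(b)=\min\big\{1,\ m_++\|b-p_+\|^2,\ m_-+\|b-p_-\|^2\big\},$$

starting with $p_\pm=\pm\mathbf e$ and $m_\pm=1$.

After the output $z_n$, choose a unit vector $o_n$ orthogonal to $\mathbf e$, to the earlier $o_k$, and to all points at which $\psi$ has been evaluated. If $L(z_n)\le0$, replace

$$(p_+,m_+)\quad\text{by}\quad\big(p_++\sqrt{m_+/2}\;o_n,\ m_+/2\big).$$

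Otherwise, make the same replacement for $(p_-,m_-)$. By the Pythagorean identity, no previous answer changes. Every finite history is also produced by a consistent problem, obtained by continuing such replacements indefinitely.

The increments of $p_\pm$ are orthogonal, and their squared norms sum to at most $1$. Hence $p_\pm$ and $m_\pm$ converge. Their limits satisfy $p_\pm\in D$ and $\langle p_\pm,\mathbf e\rangle=\pm1$. The limiting function $\psi$ agrees with every answer, so the method run on it produces the same outputs.

The zeros of this $\psi$ are exactly those $p_\pm$ for which $m_\pm=0$, that is, those whose pair was updated infinitely often. At least one pair was, so (1) has a solution.

If $z_n$ converged weakly to the solution corresponding to $p_+$, then $L(z_n)\to1$. The pair $(p_+,m_+)$ would then be updated only finitely often, so $p_+$ would not be a zero. The same contradiction arises for $p_-$. $\square$

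**Theorem 4.3.** *Let $H_1=H_2=\ell^2$, and fix $r_i,s_i,\beta_i,\rho_i>0$. Consider all problems (3) with $\Omega\ne\emptyset$ in which $f_i$ is $\beta_i$-ism, $h_i$ is $\rho_i$-ism, and $T$ is demicontractive with $I-T$ demiclosed at zero. The following statements are equivalent.*

1. *Some deterministic method converges weakly to a point of $\Omega$ on every such problem.*
2. *Some deterministic method converges strongly to a point of $\Omega$ on every such problem.*
3. *$t_1+t_2\le4$, and either $(t_1,t_2)\ne(2,2)$ or $t_1'+t_2'\le4$.*

*When statement 3 fails, statement 1 fails already for problems with $F_i=G_i=0$ and $T=I$.*

*Proof.* Statement 3 implies (A) or (B), since an ism mapping is monotone and Lipschitz. Theorem 3.6, with $\theta_n=0$, then gives statement 2. Clearly 2 implies 1. It remains to show that 1 fails when 3 fails. Take $F_i=G_i=0$ and $T=I$.

If $t_1+t_2>4$, take $B=0$, $Q=H_2$ and $h_i=0$. Then (3) is the system (1), and Lemma 4.2 applies.

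Suppose instead that $t_1=t_2=2$ and $t_1'+t_2'>4$. Identify $H_1$ with $H_2\times H_2$, and set

$$C=H_1,\qquad U(a,b)=(b,a),\qquad f_i=\frac{I-U}{2\beta_i},\qquad B(a,b)=a .$$

Each $f_i$ is $\beta_i$-ism, and $S_1=S_2=U$. The solutions of (1) are thus all the pairs $((a,b),(b,a))$, and $\mathbf B$ sends such a pair to $(a,b)$. Consequently, (3) is consistent whenever (2) is.

A weakly convergent method for (3), followed by $\mathbf B$, would therefore solve every consistent system (2). This contradicts Lemma 4.2 applied to $s_i,\rho_i$. $\square$

In particular, the point $(2,2)$ cannot be added to (A), although every other point of the boundary segment $t_1+t_2=4$ belongs to it. Theorem 4.3 concerns the class as a whole, and particular problems outside its range may still be solvable.

## 5. Conclusion

For consistent problems with $r_1/\beta_1+r_2/\beta_2\le4$ and the two quotients not both $2$, the first system controls the gap of the second. The second system may then have arbitrary positive parameters, and its mappings need only be monotone and uniformly continuous on bounded sets. Algorithm (13) converges weakly without anchoring and strongly with it, under the inertial conditions of Theorems 3.5 and 3.6. For inverse strongly monotone data in $\ell^2$, conditions (A) and (B) together give the exact range of the four parameters in which a deterministic method can solve every consistent problem.
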